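# A Short Proof of the Out-of-sample Bound for Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex that arrives after a graph has been spectrally embedded can be added to the embedding by least squares. The main theorem of Tang, Park and Priebe (2013) states that, in a latent position graph with a positive definite kernel, this procedure recovers the truncated feature map of the new vertex. We give a short and elementary proof. We expand the estimate in a geometric series, identify its leading term from two matrix identities, and bound the other terms by one count of walks. The argument covers kernels of infinite rank and graphs of logarithmic degree, under the same sample-size condition as the original proof. It also replaces the factor $C\sqrt d\,\delta_d^{-3}$ in the error bound by $81\,\delta_d^{-1}$, where $d$ is the embedding dimension and $\delta_d$ is the spectral gap.

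## 1. Introduction

Classical pattern recognition starts from an observed i.i.d. sample of feature vectors $X_1,\dots,X_n$. In the latent position model of Hoff et al. (2002) these vectors are hidden, and one sees only a random graph whose edge probabilities they determine. The leading eigenvectors of the adjacency matrix then supply substitute features, which suffice for universally consistent vertex classification (Tang, Sussman and Priebe, 2013). Repeating the eigendecomposition for each new vertex is expensive, so one prefers to fit the new vertex to the existing embedding (Bengio et al., 2004).

Tang, Park and Priebe (2013), henceforth TPP, bounded the error of this fit. Their proof passes from the adjacency matrix to the kernel matrix, then to an empirical operator on a reproducing kernel Hilbert space, and finally to the integral operator. It uses two matrix concentration inequalities, results on approximate isometries, and perturbation theorems for eigenspaces, matrix factors and pseudo-inverses.

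The closest later work is by Levin et al. (2018); see also Levin et al. (2021). They simplified the proof for dense random dot product graphs, whose kernel has finite rank, and obtained the rate $n^{-1/2}\log n$. Their argument takes as input the row-wise bound of Lyzinski et al. (2014) for in-sample vertices. For kernels of infinite rank, Tang and Cape (2025) obtained refined in-sample bounds by a leave-one-out analysis.

In this paper we prove the general theorem by comparing the embedding directly with the feature map. The outside results we use are Mercer's theorem, Weyl's inequality, the bounded differences inequality, and the formula for moments in terms of cumulants.

Several ideas are borrowed. Expanding eigenvectors in powers of the noise matrix, and bounding those powers by moments, is the method of Erdős et al. (2013, Lemma 7.10), developed by Eldridge et al. (2018) and Cape et al. (2019). Their bounds lose a factor $(\log n)^c$, with $c>1$, for each power. We can afford only $\sqrt{\log n}$, and we achieve this by comparing the sum over walks with a moment of one Poisson variable. For sums of independent variables, a Poisson comparison goes back to Bennett (1962). We also use the trace method (Füredi and Komlós, 1981), the separation argument behind the theorem of Davis and Kahan (1970), and a standard estimate for empirical covariance operators (see Zwald and Blanchard, 2006). Each is written out where it is needed.

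Section 2 describes the model. Section 3 states the theorem and compares it with the original, and Section 4 concludes. Appendix A contains the complete proof.

## 2. Framework

Let $F$ be a Borel probability measure on a compact metric space $\mathcal X$, and let $\kappa\colon\mathcal X\times\mathcal X\to[0,1]$ be a continuous positive semidefinite kernel. Draw $X_1,\dots,X_n$ independently from $F$, fix $\rho_n\in(0,1]$, and put $\mathbf K=(\rho_n\kappa(X_i,X_j))_{i,j=1}^n$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal. Given the $X_i$, its entries above the diagonal are independent Bernoulli variables with means $\mathbf K_{ij}$.

The operator $(\mathcal Kg)(x)=\int\kappa(x,x')g(x')\,F(dx')$ on $L^2(\mathcal X,F)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, with sum at most $1$, and orthonormal eigenfunctions $\psi_j$. When $\lambda_j>0$, the formula $\psi_j=\lambda_j^{-1}\mathcal K\psi_j$ defines $\psi_j$ on all of $\mathcal X$. The feature map and its truncation are

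$$
\Phi(x)=\bigl(\sqrt{\lambda_j}\,\psi_j(x)\bigr)_{j\ge1},\qquad \Phi_d(x)=\bigl(\sqrt{\lambda_j}\,\psi_j(x)\bigr)_{j\le d},
$$

padded with zeros if $\mathcal K$ has finite rank. They satisfy

$$
\|\Phi(x)\|\le1,\qquad \langle\Phi(x),\Phi(x')\rangle=\kappa(x,x')\qquad(x\in\mathcal X,\ x'\in\operatorname{supp}F). \tag{1}
$$

For $x\in\operatorname{supp}F$ this is Mercer's theorem. For other $x$, the Cauchy–Schwarz inequality for $\kappa$ shows that $\Phi(x')\mapsto\kappa(x,x')$ extends to a linear functional of norm at most $1$ on the closed span of $\Phi(\operatorname{supp}F)$. Integration against the $\psi_j$ identifies its representing vector as $\Phi(x)$.

We write $\|\cdot\|$ for the norm of a vector or the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and a superscript $T$ for the adjoint. The diagonal matrix $\mathbf S_{\mathbf A}$ holds the $d$ largest eigenvalues of $\mathbf A$. The columns of the $n\times d$ matrix $\mathbf U_{\mathbf A}$ are corresponding orthonormal eigenvectors.

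## 3. Out-of-sample extension

When $\mathbf S_{\mathbf A}$ is positive definite, the in-sample vertices are embedded as the rows of $\mathbf Z=\mathbf U_{\mathbf A}\mathbf S_{\mathbf A}^{1/2}$.

**Definition 1.** Fix $X\in\mathcal X$. Given $\mathbf A$ and the $X_i$, let $\boldsymbol\xi\in\{0,1\}^n$ have independent entries with means $\rho_n\kappa(X,X_i)$. The *out-of-sample extension* of $X$ is the minimizer of $z\mapsto\|\mathbf Zz-\boldsymbol\xi\|$, namely

$$
T_n(X)=\mathbf S_{\mathbf A}^{-1/2}\mathbf U_{\mathbf A}^T\boldsymbol\xi .
$$

### 3.1 Estimation of feature map

**Theorem 2.** *Let $d\ge1$ and $\eta\in(0,1/2)$, and suppose that $\delta_d=\lambda_d-\lambda_{d+1}$ satisfies*

$$
\delta_d\ge4\sqrt2\,\sqrt{\frac{\log(n/\eta)}{n\rho_n}}. \tag{2}
$$

*There is an orthogonal matrix $\mathbf W$, depending only on $\mathbf Z$ and $X_1,\dots,X_n$, with the following property. For each $X\in\mathcal X$, with probability at least $1-2\eta$, the matrix $\mathbf S_{\mathbf A}$ is positive definite and*

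$$
\bigl\|\rho_n^{-1/2}\mathbf WT_n(X)-\Phi_d(X)\bigr\|\le81\,\delta_d^{-1}\sqrt{\frac{\log(n/\eta)}{n\rho_n}}. \tag{3}
$$

By conditioning, the theorem also holds for a random $X$ independent of the in-sample data. Since $\delta_d\le1\le d$, it gives the bound of TPP,

$$
\Pr\Biggl[\bigl\|\rho_n^{-1/2}\mathbf WT_n(X)-\Phi_d(X)\bigr\|\le C\delta_d^{-3}\sqrt{\frac{d\log(n/\eta)}{n\rho_n}}\Biggr]\ge1-2\eta, \tag{4}
$$

with $C=81$. Their corollary for random dot product graphs follows as well.

**Corollary 3.** *Let $\mathcal X\subset\mathbb R^d$ and $\kappa(x,x')=x^Tx'$, and let $\delta_d$ be the least eigenvalue of $\mathbb E[X_1X_1^T]$. Then Theorem 2 holds with $X$ in place of $\Phi_d(X)$.*

**Proof.** If $\mathbb E[X_1X_1^T]=\sum_{j\le d}\lambda_jv_jv_j^T$ is a spectral decomposition, we may take $\sqrt{\lambda_j}\,\psi_j(x)=v_j^Tx$. Thus $\lambda_{d+1}=0$ and $\Phi_d$ is an orthogonal map. ∎

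### 3.2 The condition on the sample size

TPP do not display condition (2) in their theorem. They assume it, with strict inequality, in the first proposition of their appendix, on which their proof rests. Under their standing assumption $n\rho_n=\omega(\log n)$, it holds for all large $n$ once $\delta_d>0$ and $\eta$ are fixed. Some such condition is necessary, even if one disregards the outcomes for which $T_n$ is undefined.

**Example 4.** Take $\kappa\equiv1$, $d=1$ and $\rho_n=n^{-3/4}$, so that $\delta_1=|\Phi_1|=1$. Consider the event that the graph is the star centered at vertex $1$ and every $\xi_i$ equals $1$. Choose $\eta$ so that $3\eta$ is the probability of this event:

$$
3\eta=\rho_n^{2n-1}(1-\rho_n)^{\binom{n-1}2}.
$$

Then $\log(n/\eta)=O(n^{5/4})$, so the error allowed in (4) is $O(n^{1/2})$. On the event, however,

$$
\rho_n^{-1/2}|T_n(X)|=n^{3/8}\,\frac{1+\sqrt{n-1}}{\sqrt2\,(n-1)^{1/4}}\asymp n^{5/8}.
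$$

Hence no constant $C$ makes (4) true for all pairs $(n,\eta)$.

## 4. Conclusions

The original proof has three comparisons of eigenstructure, while ours studies a single operator, the least squares map composed with the matrix of true features. This removes the intermediate alignments and two powers of the spectral gap.

The count of walks does two jobs. It bounds $\|\mathbf A-\mathbf K\|$, and it bounds the noise from the edges of the new vertex. For the latter TPP use Bernstein's inequality and retain only its variance term. In very sparse graphs the remaining term calls for a separate bound on the rows of $\mathbf U_{\mathbf A}$. The series below makes such a bound unnecessary.

## Appendix A: Proof of Theorem 2

Put

$$
\mu=n\rho_n,\qquad L=\log(n/\eta),\qquad \tau=\sqrt{\frac{32L}{9\mu}},\qquad r=\frac{9\tau}{4\delta_d}.
$$

Condition (2) says that $3\tau\le\delta_d$, so $\tau\le1/3$ and $r\le3/4$. It also gives $d\le1/\delta_d\le n$ and $n\ge32L>32\log(2n)$, which forces $n>120$.

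Let $\mathbf M\colon\ell_2\to\mathbb R^n$ have rows $\Phi(X_i)^T/\sqrt n$, and let $\boldsymbol\Lambda=\mathbb E[\Phi(X_1)\Phi(X_1)^T]=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$. Define the three errors $\mathbf D$, $\mathbf E$ and $\boldsymbol\zeta$ by

$$
\mathbf M^T\mathbf M=\boldsymbol\Lambda+\mathbf D,\qquad \mathbf A/\mu=\mathbf M\mathbf M^T+\mathbf E,\qquad \boldsymbol\xi/\mu=\mathbf M\Phi(X)/\sqrt n+\boldsymbol\zeta .
$$

By (1), we have $\|\mathbf M\|\le1$, $\mu\mathbf E=\mathbf A-\mathbf K$ and $\mu\zeta_i=\xi_i-\rho_n\kappa(X,X_i)$.

Let $\mathbf S=\mathbf S_{\mathbf A}/\mu$, and let $s$ be its least diagonal entry. Suppose for now that $s>\|\mathbf E\|$, and set

$$
\mathbf V=\mathbf S^{-1/2}\mathbf U_{\mathbf A}^T,\qquad \mathbf G=\mathbf V\mathbf M .
$$

The eigenvector equation $\mathbf S\mathbf V=\mathbf V\mathbf A/\mu$ reads

$$
\mathbf S\mathbf V=\mathbf G\mathbf M^T+\mathbf V\mathbf E. \tag{5}
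$$

Iterating it gives $\mathbf V=\sum_{k\ge1}\mathbf S^{-k}\mathbf G\mathbf M^T\mathbf E^{k-1}$. Since $\rho_n^{-1/2}T_n(X)=\sqrt n\,\mathbf V\boldsymbol\xi/\mu=\mathbf G\Phi(X)+\sqrt n\,\mathbf V\boldsymbol\zeta$, we obtain

$$
\rho_n^{-1/2}T_n(X)=\mathbf G\Phi(X)+\sum_{k\ge1}\mathbf S^{-k}\mathbf Gy_k,\qquad y_k=\sqrt n\,\mathbf M^T\mathbf E^{k-1}\boldsymbol\zeta. \tag{6}
$$

We will show that the $y_k$ decay geometrically and that $\mathbf G$ is nearly an orthogonal transformation of the first $d$ coordinates. Give the new vertex the label $0$, and write

$$
\bar{\mathbf E}=\begin{bmatrix}0&\boldsymbol\zeta^T\\ \boldsymbol\zeta&\mathbf E\end{bmatrix}.
$$

All the probabilistic bounds we need are in the next proposition.

**Proposition 5.** *With probability at least $1-2\eta$,*

$$
\|\mathbf D\|\le2\tau/3,\qquad \|\bar{\mathbf E}\|\le\tau,\qquad \|y_k\|\le\tau^k\quad(1\le k\le2L).
$$

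Its proof rests on a count of walks. A *walk* of length $k$ from $i_0$ is any sequence $w=(i_0,\dots,i_k)$ in $\{0,\dots,n\}$. Its weight is $\bar{\mathbf E}(w)=\prod_{t=1}^k\bar{\mathbf E}_{i_{t-1}i_t}$. We write $\mathbb E'$ for expectation given $X_1,\dots,X_n$.

**Lemma 6.** *Let $q$ and $k$ be positive integers such that $p=qk\in[2L,4L]$ is even. Summing over all $q$-tuples of walks of length $k$ from a fixed vertex, we have*

$$
\sum_{w_1,\dots,w_q}\bigl|\mathbb E'[\bar{\mathbf E}(w_1)\cdots\bar{\mathbf E}(w_q)]\bigr|\le\frac{\eta}{2n}\,\tau^p .
$$

**Proof.** The entries of $\mu\bar{\mathbf E}$ lie in $[-1,1]$. Given the latent positions, those on the diagonal are constants. Those above it are independent and centered, with absolute moments of each order $m\ge2$ at most $\rho_n$.

Number the steps of a tuple $1,\dots,p$, one walk after another. Partition them by putting steps along the same undirected edge in one block, and each step with $i_{t-1}=i_t$ in a block by itself. A tuple that uses some edge exactly once contributes zero, so we discard it. In the remaining tuples, the singleton blocks are exactly the steps that stay in place.

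Fix a partition $\pi$, and let $b(\pi)$ be its number of blocks of size at least two. A tuple with this partition contributes at most $\mu^{-p}\rho_n^{b(\pi)}$. There are at most $n^{b(\pi)}$ such tuples. Indeed, when the steps are chosen in order, the starting point of each is known. The first step in each of the $b(\pi)$ larger blocks has at most $n$ destinations, and every other step has at most one. The sum is therefore at most

$$
\mu^{-p}\sum_\pi\mu^{b(\pi)}=\mu^{-p}\,\mathbb E[Y^p],\qquad Y=N-\mu+1,\quad N\sim\operatorname{Poisson}(\mu),
$$

where $\pi$ runs over all partitions of $\{1,\dots,p\}$. The equality is the moment–cumulant formula $\mathbb E[Y^p]=\sum_\pi\prod_{B\in\pi}c_{|B|}$, as the cumulants of $Y$ are $c_1=1$ and $c_m=\mu$ for $m\ge2$.

It remains to bound this scalar moment. Let $x=p/(\mu\tau)$, so that $x\le9\tau/8\le3/8$. Then

$$
\mu(e^x-1-x)\le\frac{\mu x^2}{2(1-x/3)}\le\frac47\cdot\frac{9p^2}{32L}\le\frac{p^2}{6L}.
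$$

Using $z^p\le e^{p(z-1)}$ with $z=|Y|/(\mu\tau)$, we get

$$
\frac{\mathbb E[Y^p]}{(\mu\tau)^p}\le e^{-p}\,\mathbb E[e^{xY}+e^{-xY}]\le2e^{-p+x+\mu(e^x-1-x)}\le3e^{-p+p^2/(6L)}\le3e^{-4L/3}.
$$

The last step is $(p-2L)(p-4L)\le0$. The lemma follows because $e^{-L}=\eta/n$ and $e^{L/3}>(2n)^{1/3}>6$. ∎

**Proof of Proposition 5.** For $1\le k\le2L$, let $q$ be the largest even integer with $qk\le4L$. Then $q\ge2$, and maximality gives $2qk>4L$, so Lemma 6 applies. The vector $y_k$ is the sum of $\bar{\mathbf E}(w)\Phi(X_{i_k})$ over the walks $w=(0,i_1,\dots,i_k)$ with $i_1,\dots,i_k\ne0$. Expanding $\|y_k\|^q=\langle y_k,y_k\rangle^{q/2}$ gives a sum of terms $\bar{\mathbf E}(w_1)\cdots\bar{\mathbf E}(w_q)$. Their coefficients depend only on the latent positions and lie in $[0,1]$ by (1). Lemma 6 and Markov's inequality give

$$
\Pr[\|y_k\|>\tau^k]\le\eta/(2n).
$$

Next take an even $p\in[2L,4L]$. We have $\|\bar{\mathbf E}\|^p\le\operatorname{tr}\bar{\mathbf E}^p$, which is the total weight of the closed walks of length $p$. Lemma 6 with $q=1$, summed over the starting vertex, gives

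$$
\Pr[\|\bar{\mathbf E}\|>\tau]\le(n+1)\eta/(2n).
$$

As $2L+1\le n$, the failure probabilities so far add up to at most $\eta$.

Finally, $\mathbf D$ is the centered average of the independent operators $\Phi(X_i)\Phi(X_i)^T$, so $\mathbb E\|\mathbf D\|_{HS}^2\le1/n$. Since $\|aa^T-bb^T\|_{HS}^2\le\|a\|^4+\|b\|^4$, changing one $X_i$ changes $f=\|\mathbf D\|_{HS}$ by at most $c=\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) states that $\Pr[f>\mathbb Ef+t]\le e^{-2t^2/(nc^2)}$. So, with probability at least $1-\eta$,

$$
\|\mathbf D\|\le\frac{1+\sqrt{\log(1/\eta)}}{\sqrt n}\le\sqrt{\frac{3\,(2+\log(1/\eta))}{2n}}\le\sqrt{\frac{3L}{2\mu}}\le\frac{2\tau}3 .
$$

Here we used the Cauchy–Schwarz inequality and $\log n\ge2$. ∎

The rest of the argument is deterministic.

**Lemma 7.** *Suppose that $\|\mathbf D\|\le2\tau/3$ and $\|\mathbf E\|\le\tau$. Then $s\ge\tau/r$ and $\|\mathbf G\|\le3/2$. Moreover, there is an orthogonal $\mathbf W$, depending only on $\mathbf G$, such that*

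$$
\bigl\|\mathbf W\mathbf G-[\,\mathbf I_d\mid\mathbf 0\,]\bigr\|\le5r .
$$

**Proof.** By Weyl's inequality, a self-adjoint perturbation moves the $d$-th largest eigenvalue by at most its norm. Since $\mathbf M\mathbf M^T$ and $\mathbf M^T\mathbf M$ have the same nonzero eigenvalues,

$$
s\ge\lambda_d-5\tau/3\ge\lambda_{d+1}+4\delta_d/9=\lambda_{d+1}+\tau/r. \tag{7}
$$

In particular $s>\|\mathbf E\|$, so $\mathbf V$ is defined and $\|\mathbf V\|=s^{-1/2}$. Multiplying (5) on the right by $\mathbf V^T$ and by $\mathbf M$, respectively, yields

$$
\mathbf I_d=\mathbf G\mathbf G^T+\mathbf V\mathbf E\mathbf V^T,\qquad \mathbf S\mathbf G=\mathbf G\boldsymbol\Lambda+\mathbf G\mathbf D+\mathbf V\mathbf E\mathbf M. \tag{8}
$$

The first identity gives $\|\mathbf G\mathbf G^T-\mathbf I_d\|\le\tau/s\le r$. Hence $\|\mathbf G\|\le\sqrt{1+r}\le3/2$, and $\|\mathbf G^Tv\|$ is within $r$ of $1$ for every unit vector $v\in\mathbb R^d$.

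Split $\mathbf G=[\,\mathbf G_1\mid\mathbf G_2\,]$ and $\mathbf M=[\,\mathbf M_1\mid\mathbf M_2\,]$ after the first $d$ columns. By (7), $\|\mathbf M_2\|^2\le\lambda_{d+1}+\|\mathbf D\|\le s$, so $\|\mathbf V\mathbf E\mathbf M_2\|\le\tau$. The second identity in (8), restricted to the columns after the $d$-th, gives

$$
s\|\mathbf G_2\|\le\|\mathbf S\mathbf G_2\|\le\lambda_{d+1}\|\mathbf G_2\|+\|\mathbf G\|\|\mathbf D\|+\tau\le\lambda_{d+1}\|\mathbf G_2\|+2\tau .
$$

By (7) again, $\|\mathbf G_2\|\le2r$. Thus $\|\mathbf G_1^Tv\|$ is within $3r$ of $1$ for every unit $v$, and so is each singular value of $\mathbf G_1$. By the polar decomposition, choose an orthogonal $\mathbf W$ that makes $\mathbf W\mathbf G_1$ symmetric and positive semidefinite. Then $\|\mathbf W\mathbf G_1-\mathbf I_d\|\le3r$ and $\|\mathbf W\mathbf G_2\|\le2r$. ∎

**Proof of Theorem 2.** Take $\mathbf W$ from Lemma 7 whenever $\mathbf G$ is defined, using the polar decomposition of $\mathbf G_1$, and take $\mathbf W=\mathbf I_d$ otherwise. Work on the event of Proposition 5. There $\|\mathbf E\|\le\tau$ and $\|\boldsymbol\zeta\|\le\tau$, so Lemma 7 applies, $\mathbf S_{\mathbf A}$ is positive definite, and (6) holds.

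For $k\le2L$ we have $s^{-k}\|y_k\|\le r^k$. For larger $k$, the definition of $y_k$ gives $s^{-k}\|y_k\|\le\sqrt n\,r^k$. Since $r\le3/4$ and $\sqrt n\le e^{L/2}\le(4/3)^{2L}$,

$$
\sum_{k\ge1}s^{-k}\|y_k\|\le\frac{r+(4r/3)^{2L}}{1-r}\le4\Bigl(r+\frac{4r}3\Bigr)=\frac{28r}3 .
$$

Now (6), Lemma 7 and $\|\Phi(X)\|\le1$ give

$$
\bigl\|\rho_n^{-1/2}\mathbf WT_n(X)-\Phi_d(X)\bigr\|\le5r+\frac32\cdot\frac{28r}3=19r=\frac{57\sqrt2}{\delta_d}\sqrt{\frac L\mu}.
$$

As $57\sqrt2<81$, this proves (3). ∎
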